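# Mass Production of Pseudo-Choi States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-Choi state of Castaneda and Wiebe stores the Pauli coefficients of an unknown Hamiltonian in its amplitudes. Learning algorithms consume many copies of it and prepare each one separately. We ask whether $N$ copies must cost $N$ times as much as one. For 2-local Hamiltonians on $n$ qubits with $\|H\|\le1$, we show that $\Theta(\min\{N^{2/3},\sqrt{nN}\}/t)$ queries to $e^{\pm \mathrm iHt}$ are necessary and sufficient to prepare all $N$ copies within constant joint trace distance. The cost is therefore sublinear in $N$ at every system size, even when $H$ has far too many parameters to be learned. If only the 2-norm of the coefficients is bounded, the optimal exponent changes from $2/3$ to $3/4$. For each fixed locality $k\ge3$ we place the exponent between $k/(k+1)$ and $1-1/(2k)$. Without locality, the cost is linear in $N$.

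## 1 Introduction

A convenient way to study an unknown Hamiltonian is to turn its dynamics into a state and then apply the tools of state learning. Castaneda and Wiebe [1] introduced the pseudo-Choi state for this purpose. They prepare it with a few controlled queries to the time evolution and its inverse, and recover the Hamiltonian from classical shadows. The same state and close relatives have since been used for structure learning [2] and property testing [3].

The query cost of the shadow algorithm in [1] is the number of copies multiplied by the cost of one copy. All the copies come from the same oracle, however, so this product need not be optimal. Savings are known when the number of copies exceeds the dimension of the state [4–6]. For pseudo-Choi states, this requires more copies than there are possible Hamiltonian terms. Shadow tomography is most attractive in the opposite regime.

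We show that locality permits polynomial savings in that regime too. A few heavily weighted qubits are handled by phase queries. The remaining terms are generated in parallel, using a separate register for each qubit. These registers record which qubits were touched, but lose track of which belonged to the same term. For 2-local Hamiltonians we restore the pairing coherently through Schur–Weyl duality. The resulting algorithm is optimal up to a constant factor.

Section 2 states the problem and the results. Section 3 reduces the problem to preparing a coherent state and treats general locality. Section 4 gives the optimal 2-local algorithm, and Section 5 proves the lower bounds. Applications and earlier work are discussed in Section 6, and open problems in Section 7.

## 2 Problem Statement and Summary of Results

Write $H=\sum_Pc_PP$ in the Pauli basis, and let $|\cdot|$ denote the Euclidean norm of a vector or tensor. With $|\Phi\rangle$ maximally entangled, the pseudo-Choi state [1] is

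$$|\psi_H\rangle=\frac{(H\otimes\mathbb I)|\Phi\rangle|0\rangle+|\Phi\rangle|1\rangle}{\alpha},\qquad \alpha^2=1+|c|^2 .$$

Its coordinates with respect to the orthonormal vectors $(P\otimes\mathbb I)|\Phi\rangle|0\rangle$ and $|\Phi\rangle|1\rangle$ are $(c,1)/\alpha$.

**Definition 1 (Mass Production Problem).** Let $\mathcal H$ be a compact set of $n$-qubit Hamiltonians, and let $t>0$ satisfy $t\|H\|\le1/2$ on $\mathcal H$. A query is a controlled application of $e^{-\mathrm iHt}$ or its inverse. The task is to output, for every $H\in\mathcal H$, a state within trace distance $\epsilon$ of $|\psi_H\rangle^{\otimes N}$. Other registers may be discarded. The least sufficient number of queries is denoted $Q_N(\mathcal H)$.

The error bound applies to the joint state, so the output can replace ideal copies in any procedure, including collective measurements.

We call $H$ $k$-local if all its Pauli terms have weight at most $k$. No geometry or sparsity is assumed. We consider the classes

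$$\mathcal B_k=\{H\ k\text{-local}:\|H\|\le1\}\ \subseteq\ \mathcal E_k=\{H\ k\text{-local}:|c|\le1\}.$$

Throughout, $k\ge2$ and $\epsilon\in(0,1)$ are fixed, and implicit constants may depend on them. We assume that $n\ge k$ and that $N$ exceeds a constant.

### 2.1 Main Results

Our first result solves the 2-local problem for all $n$ and $N$.

**Theorem 2 (Mass Production for 2-Local Hamiltonians).**

$$Q_N(\mathcal B_2)=\Theta\!\left(\frac{\min\{N^{2/3},\sqrt{nN}\}}{t}\right),\qquad Q_N(\mathcal E_2)=\Theta\!\left(\frac{\min\{N^{3/4},\sqrt{nN}\}}{t}\right).$$

Multiplying by $t$ gives the total evolution time. On $\mathcal E_2$ this time is $O(N^{3/4})$ even though $\|H\|$ may grow with $n$.

Our second result shows that the cost is sublinear for every fixed locality.

**Theorem 3 (Mass Production for $k$-Local Hamiltonians).** For $k\ge3$,

$$\Omega\!\left(\min\{N^{\frac{k}{k+1}},\sqrt{n^{k-1}N}\}\right)\le t\,Q_N(\mathcal B_k)\le O\!\left(\min\{N^{1-\frac1{2k}},\sqrt{n^{k-1}N}\}\right).$$

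These bounds match for $N\ge n^{k+1}$. We have not closed the gap for smaller $N$.

Finally, a bound on the norm alone gives no saving.

**Theorem 4 (Linear Cost Without Locality).** If $n\ge N$ and $\mathcal H=\{H:\|H\|\le1\}$, then $Q_N(\mathcal H)=\Theta(N/t)$.

All our bounds count queries. We do not claim that the operations between queries are gate-efficient.

## 3 Mass Production via Coherent States

### 3.1 From Gram Matrices to Queries

We use the adversary method for state conversion [7, 8], in a form adapted to Hamiltonians. Primed symbols always refer to a second input $H'$.

**Definition 5 (Cost of a Kernel).** Let $\mathcal H$ be finite. A factorization of $K:\mathcal H\times\mathcal H\to\mathbb C$ consists of vectors $u_H,v_H$ with

$$K(H,H')=\langle u_H|(H-H')\otimes\mathbb I|v_{H'}\rangle .$$

We define $\operatorname{cost}(K)$ as the infimum of $\max_H\|u_H\|\cdot\max_H\|v_H\|$ over all factorizations.

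Direct sums show that the cost is a seminorm on the finite-dimensional space of factorizable kernels. Tensor products show that entrywise multiplication by a Gram matrix of unit vectors cannot increase it. For real $K$, exchanging $H$ and $H'$ leaves it unchanged.

**Lemma 6 (State Generation).** Let $\tau_H$ be unit vectors such that $1-\langle\tau_H|\tau_{H'}\rangle$ has cost at most $\beta$. Then $\tau_H$ can be prepared within trace distance $\eta$ using $O(1+\beta/(t\eta^2))$ queries.

The proof follows Belovs and Yolcu [8] and is given in Appendix A.1. We apply the lemma to the Gram matrix of coherent states,

$$G_s(H,H')=e^{-s|c-c'|^2/2}.$$

**Proposition 7 (Reduction to a Gaussian Kernel).** Suppose that $\operatorname{cost}(|c-c'|^2G_s)\le\beta(s)$ on every finite subset of $\mathcal H$. Then, with $S=2N+8/\epsilon$,

$$Q_N(\mathcal H)=O\!\left(1+\frac1t\int_0^S\beta(s)\,ds\right).$$

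*Proof.* The coherent states

$$\tau_H=e^{-S\alpha^2/2}\bigoplus_{j\ge0}\frac{(\sqrt S\alpha)^j}{\sqrt{j!}}\,|\psi_H\rangle^{\otimes j}$$

have Gram matrix $G_S$. Measuring $j$ leaves a Poisson number of exact copies, with mean at least $S$. By Chebyshev's inequality, fewer than $N$ remain with probability at most $4/S\le\epsilon/2$.

Since $1-G_S=\frac12\int_0^S|c-c'|^2G_s\,ds$, Lemma 6 prepares $\tau_H$ within $\epsilon/4$ on any finite subset. Its query count $q$ does not depend on the subset. The outputs of a $q$-query algorithm on $H$ and $H'$ differ by at most $qt\|H-H'\|$, and the target is uniformly continuous in $H$. A sufficiently fine net therefore gives error at most $\epsilon$ on all of $\mathcal H$. ∎

The identity $(c-c')\cdot c=\langle\Phi|H(H-H')\otimes\mathbb I|\Phi\rangle$ is a factorization of cost at most $\max|c|$. Adding its transpose shows that, whenever $|c|\le1$ on $\mathcal H$,

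$$\operatorname{cost}(|c-c'|^2G_s)\le2. \tag{1}$$

This proves the upper bound in Theorem 4. For local Hamiltonians we will show that the cost decays with $s$.

### 3.2 The Coefficient Tensor

Let $\mathcal I=\{0\}\cup([n]\times\{X,Y,Z\})$. A Pauli string of weight $j\le k$ determines $j$ nonzero indices, which we pad with $k-j$ zeros. This tuple has $k!/(k-j)!$ distinct orderings. Assign the value $c_P\sqrt{(k-j)!/k!}$ to each ordering, and zero to tuples that do not arise.

The result is a real symmetric tensor $T$ on $\mathcal I^k$ with $|T|=|c|$. The difference $\delta=T-T'$ is the tensor of $H-H'$. The weight of an index is $w_i=|T_{i,\cdot,\dots,\cdot}|$.

**Lemma 8 (Consequences of Locality).** There is a constant $C\ge1$, depending only on $k$, such that every $k$-local $H$ satisfies:

- (a) $\sum_iw_i\le C\|H\|$.
- (b) If $k=2$, then $\big|\sum_{i,j}T_{ij}\sum_a\omega_{i,a}\tilde\omega_{j,a}\big|\le C\|H\|$ for all complex unit vectors $\omega_i,\tilde\omega_j$.

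**Lemma 9 (Factorizing a Functional).** Let $\ell_\omega$ be a measurable family of complex-valued linear functionals on $k$-local Hamiltonians, with $|\ell_\omega(H)|\le b(\omega)\|H\|$. Then $\ell_\omega(H)=\langle f_\omega|H\otimes\mathbb I|g_\omega\rangle$ for measurable vectors of squared norm at most $2b(\omega)$.

Both lemmas are proved in Appendix A.2.

### 3.3 Heavy and Light Indices

For $\Lambda\subseteq\mathcal I^k$, write $\delta_\Lambda$ for the restriction of $\delta$ to $\Lambda$. We first treat a block with few indices.

**Lemma 10 (Heavy Block).** If $A\subseteq\mathcal I$ has at most $m$ elements, then for every $s>0$,

$$\operatorname{cost}(\sqrt s\,|\delta_{A^k}|^2G_s)=O(m^{(k-1)/2}).$$

*Proof.* Let $y$ be a tensor of independent standard real Gaussians. Then

$$\sqrt s\,|\delta_{A^k}|^2G_s=-\mathrm i\,\mathbb E\big[e^{\mathrm i\sqrt s\,y\cdot T}\,(y\cdot\delta_{A^k})\,e^{-\mathrm i\sqrt s\,y\cdot T'}\big].$$

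Put $b(y)=\max_{i\in A}|y_{\{i\}\times A^{k-1}}|$. Lemma 8(a) gives $|y\cdot\delta_{A^k}|\le Cb(y)\|H-H'\|$. Lemma 9 then yields a factorization, in a space of square-integrable functions of $y$, of cost at most $2C\,\mathbb Eb(y)$. Gaussian concentration gives $\mathbb Eb(y)\le m^{(k-1)/2}+\sqrt{2\ln m}$. ∎

Taking $A=\mathcal I$ in Proposition 7 already gives

$$Q_N(\mathcal H)=O(\sqrt{n^{k-1}N}/t)\qquad\text{for }\mathcal H=\mathcal B_k,\ \mathcal E_k. \tag{2}$$

For the other blocks, fix $s\ge1$ and introduce a bosonic mode $a_{\mathbf j}$ for each $\mathbf j\in\mathcal I^k$. Let $|T\rangle$ be the coherent state with $a_{\mathbf j}|T\rangle=\sqrt s\,T_{\mathbf j}|T\rangle$, so that $\langle T|T'\rangle=G_s$. Define

$$a_\Lambda^\dagger(\delta)=\sum_{\mathbf j\in\Lambda}\delta_{\mathbf j}a_{\mathbf j}^\dagger,\qquad \hat N_\Lambda=\sum_{\mathbf j\in\Lambda}a_{\mathbf j}^\dagger a_{\mathbf j},\qquad K_\Lambda(H,H')=\langle T|a_\Lambda^\dagger(\delta)|T'\rangle .$$

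Since $K_\Lambda=\sqrt s\,(\delta_\Lambda\cdot T)\,G_s$, we have

$$\sqrt s\,|\delta_\Lambda|^2G_s=K_\Lambda(H,H')+K_\Lambda(H',H). \tag{3}$$

**Lemma 11 (Light Block).** Let $E$ be a projector commuting with $\hat N_\Lambda$. The kernel $\langle T|(\mathbb I-E)a_\Lambda^\dagger(\delta)|T'\rangle$ has a factorization with $\|v_H\|=1$ and

$$\|u_H\|^2\le\langle T|\hat N_\Lambda(\mathbb I-E)|T\rangle .$$

*Proof.* Put $\phi_{\mathbf j}=a_{\mathbf j}(\mathbb I-E)|T\rangle$ for $\mathbf j\in\Lambda$. The map $c\mapsto T$ is an isometry. Applying its adjoint to $(\phi_{\mathbf j})$ gives vectors $\phi_P$, depending only on $H$, with

$$\sum_{\mathbf j}\delta_{\mathbf j}\phi_{\mathbf j}=\sum_P(c_P-c_P')\phi_P,\qquad\sum_P\|\phi_P\|^2\le\sum_{\mathbf j}\|\phi_{\mathbf j}\|^2 .$$

Take $u_H=\sum_P(P\otimes\mathbb I)|\Phi\rangle\otimes\phi_P$ and $v_{H'}=|\Phi\rangle\otimes|T'\rangle$. ∎

The two sides of a factorization must agree on which indices are heavy. We arrange this with a second coherent state. Let $d_i$ count the bosons whose first index is $i$. In the state $|T\rangle$ it is Poisson with mean $p_i=sw_i^2$.

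Let $A$ consist of the $m$ indices with the largest $d_i$, with ties broken in a fixed order. If $m\ge|\mathcal I|$, take $A=\mathcal I$. This defines projectors $\Xi_A$ that sum to the identity. We write $\mathbb E_A$ for the average with probabilities $\|\Xi_A|T\rangle\|^2$.

Suppose that for each $A$ we have a kernel $K^A$ with a factorization $u^A_H,v^A_H$. The vectors $\bigoplus_A\Xi_A|T\rangle\otimes u_H^A$ and $\bigoplus_A\Xi_A|T\rangle\otimes v_H^A$ give

$$\operatorname{cost}\Big(\sum_A\langle T|\Xi_A|T'\rangle K^A\Big)^2\le\max_H\mathbb E_A\|u_H^A\|^2\cdot\max_H\mathbb E_A\|v_H^A\|^2. \tag{4}$$

For each $A$ we will split $\sqrt s\,|\delta|^2G_s$ into a constant number of pieces and apply (4) to each piece. Because $\sum_A\langle T|\Xi_A|T'\rangle=G_s$, this bounds the cost of $\sqrt s\,|\delta|^2G_{2s}$.

**Lemma 12 (Selecting the Heavy Indices).** Let $m,r$ be positive integers with $\sum_i\min\{p_i,r\}\le mr$. With probability at least $1-2me^{-r}$,

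$$\max_{i\notin A}p_i\le8r\qquad\text{and}\qquad\sum_{i\notin A}p_i\le8mr. \tag{5}$$

*Proof.* If $X$ is Poisson with mean $p\le b$ and $b\ge1$, the Chernoff bound gives

$$\Pr[X\ge4b]\le\Big(\frac{ep}{4b}\Big)^{4b}\le\frac pb\,e^{-b}. \tag{6}$$

Thus, except with probability $me^{-r}$, every index with $p_i<r$ has $d_i<4r$. At most $m$ indices have $p_i\ge r$, so in this event $A$ contains every index with $d_i\ge4r$.

Each of the at most $m$ indices with $p_i>8r$ has $d_i\ge4r$, except with probability $e^{-p_i/8}\le e^{-r}$. This proves the first inequality in (5). The second follows because $p_i\le8\min\{p_i,r\}$ outside $A$. ∎

On $\mathcal B_k$ the hypothesis can be checked with Lemma 8(a):

$$\sum_i\min\{p_i,r\}\le\sum_i\sqrt{p_ir}\le C\sqrt{rs}. \tag{7}$$

### 3.4 Query Complexity Upper Bound

*Proof of the upper bound in Theorem 3.* Take $m=\lceil s^{1/k}\rceil$ and $r=\lceil C^2s^{1-2/k}\rceil$. By (7), Lemma 12 applies.

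Split $\mathcal I^k$ into $A^k$ and its complement $\Lambda$. The first block costs $O(s^{(k-1)/(2k)})$ by Lemma 10. For the second, use (3) and Lemma 11 with $E=0$. Symmetry of $T$ gives $\langle T|\hat N_\Lambda|T\rangle\le k\sum_{i\notin A}p_i$, and this expectation never exceeds $s$. Since $r\ge s^{1/3}$,

$$\mathbb E_A\langle T|\hat N_\Lambda|T\rangle\le8kmr+2mse^{-r}=O(s^{(k-1)/k}).$$

Equation (4) now gives $\operatorname{cost}(|\delta|^2G_{2s})=O(s^{-1/(2k)})$ for $s\ge1$. Proposition 7, with (1) covering small $s$, yields $O(N^{1-1/(2k)}/t)$. The other term in the minimum is (2). ∎

## 4 Optimal Production for 2-Local Hamiltonians

Lemma 11 charges $\sqrt\nu$ for a block containing $\nu$ bosons. For $k=2$ we reduce the charge to order $\nu^{1/4}$.

Say that a linear operator-valued map $\mathcal L$ has *price* at most $\beta$ if there are operators $X,Y$ with $\|X\|\|Y\|\le\beta$ such that

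$$\mathcal L(T)=X^\dagger(H\otimes\mathbb I)Y$$

for every 2-local $H$. The kernel $\langle T|\mathcal L(\delta)|T'\rangle$ then has cost at most $\beta$. By Lemma 9, multiplication by a functional $\ell_\omega$ has price at most $2\sup_\omega b(\omega)$.

Fix an even integer $R$ and a set $A$ with $|A|\le R$, and put $\bar A=\mathcal I\setminus A$. We realize Fock space as the completion of the holomorphic polynomials in standard complex Gaussian variables. Creation operators then act by multiplication.

### 4.1 Terms with One Light Index

**Lemma 13 (Commuting Dilation).** Consider $R'\le R$ modes $b_a$, and let $D$ project onto states with at most $R$ bosons. Let $\mathbb S$ be the unit sphere of $\mathbb C^{R'}$, with coordinates $\omega_a$. There is an isometry $V$ from Fock space to $L^2(\mathbb S)\otimes\mathbb C^2$ such that

$$Db_a^\dagger=\sqrt{2R}\,DV^\dagger\omega_aV\qquad\text{for every }a.$$

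The proof is in Appendix A.3.

**Lemma 14 (Light–Heavy Block).** Let $\Lambda=\bar A\times A$, and let $D$ project onto states with at most $R$ bosons in each row of $\Lambda$. Then $Da_\Lambda^\dagger(\delta)$ has price $O(\sqrt R)$.

*Proof.* Apply Lemma 13 to each row, and let $V$ be the tensor product of the isometries. Then

$$Da_\Lambda^\dagger(\delta)=\sqrt{2R}\,DV^\dagger\Big(\sum_{i\in\bar A,\,a\in A}\delta_{ia}\omega_{i,a}\Big)V.$$

By Lemma 8(a), the function in parentheses is bounded by $C\|H-H'\|$. ∎

### 4.2 Terms with Two Light Indices

Now let $\Lambda=\bar A\times\bar A$. Its Fock space consists of functions of a square matrix $y$. Under left and right unitary multiplication, it decomposes into pairwise inequivalent irreducible spaces $F_\lambda$, indexed by Young diagrams. By Pieri's rule, a creation operator maps $F_\lambda$ into the sum of those $F_\mu$ for which $\mu$ is $\lambda$ with one box added [9].

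Let $\Pi_\lambda$ project onto $F_\lambda$. Let $\Pi$ be the sum of $\Pi_\lambda$ over diagrams with at most $R/2$ rows. Let $D$ project onto states with at most $R$ bosons in each row and each column of $\Lambda$. These counts generate the diagonal unitary actions, so $D$ commutes with every $\Pi_\lambda$.

**Proposition 15 (Light–Light Block).** The map $D\Pi a_\Lambda^\dagger(\delta)$ has price $O(\sqrt R)$.

*Proof.* We split each boson into two halves that share one of $R$ colours. Let $Z,\tilde Z$ be $|\bar A|\times R$ matrices of new variables, and define

$$(Jf)(Z,\tilde Z)=f(Z\tilde Z^{\mathsf T}),\qquad B_{ij}^\dagger=\sum_{a=1}^RZ_{ia}\tilde Z_{ja},\qquad B^\dagger(\delta)=\sum_{i,j\in\bar A}\delta_{ij}B^\dagger_{ij}.$$

Then $Ja_{ij}^\dagger=B_{ij}^\dagger J$. Also $JD=\tilde DJ$, where $\tilde D$ restricts the degree in each row of $Z$ and of $\tilde Z$ to at most $R$.

*The price of creating a split boson.* Apply Lemma 13 to every row of $Z$ and $\tilde Z$. This gives

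$$\tilde DB^\dagger(\delta)=2R\,\tilde DV^\dagger\Big(\sum_{i,j\in\bar A}\delta_{ij}\sum_a\omega_{i,a}\tilde\omega_{j,a}\Big)V .$$

By convexity, Lemma 8(b) also holds when some of the vectors are zero. Hence $\tilde DB^\dagger(\delta)$ has price $O(R)$.

*The amplitude gained by splitting.* The content of a box is its column number minus its row number. The spaces $JF_\lambda$ are mutually orthogonal, and for $f\in F_\lambda$,

$$\|Jf\|^2=(R)_\lambda\|f\|^2,\qquad (R)_\lambda=\prod_{\square\in\lambda}\big(R+\operatorname{content}(\square)\big). \tag{8}$$

This is a form of the Faraut–Korányi formula [10]; Appendix A.4 gives a proof. Thus

$$W=\sum_{\operatorname{rows}(\lambda)\le R}(R)_\lambda^{-1/2}J\Pi_\lambda$$

is a partial isometry. Let $\chi(\lambda)$ be the sum of the contents of $\lambda$. If $\mu$ is $\lambda$ with one box added and has at most $R$ rows, then

$$\Pi_\mu W^\dagger B_{ij}^\dagger W\Pi_\lambda=\sqrt{R+\chi(\mu)-\chi(\lambda)}\;\Pi_\mu a_{ij}^\dagger\Pi_\lambda. \tag{9}$$

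If $\mu$ is not obtained by adding a box to $\lambda$, both operator blocks vanish.

*Removing the dependence on the box.* The function

$$\varphi(x)=(R/2+|x|)^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty e^{-z|x|}e^{-zR/2}z^{-1/2}\,dz$$

is positive definite, because each $e^{-z|x|}$ is. Choose vectors $\xi_x$, for $x\in\mathbb Z$, with $\langle\xi_x|\xi_{x'}\rangle=\varphi(x-x')$. Set

$$W_1=\sum_{\operatorname{rows}(\mu)\le R/2}W\Pi_\mu\otimes\xi_{\chi(\mu)+R/2},\qquad W_2=\sum_{\operatorname{rows}(\lambda)\le R}W\Pi_\lambda\otimes\xi_{\chi(\lambda)}.$$

In each sum, the terms have orthogonal supports and orthogonal ranges. Therefore $\|W_1\|\|W_2\|\le\varphi(0)=\sqrt{2/R}$.

If $\mu$ has at most $R/2$ rows, the added box has content greater than $-R/2$. The overlap of the corresponding $\xi$ vectors is then $(R+\chi(\mu)-\chi(\lambda))^{-1/2}$, which cancels the factor in (9). Using $W_1D=(\tilde D\otimes\mathbb I)W_1$, we obtain the exact identity

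$$D\Pi a_\Lambda^\dagger(\delta)=W_1^\dagger\big(\tilde DB^\dagger(\delta)\otimes\mathbb I\big)W_2 .$$

It holds on polynomials and extends by continuity, since both sides are bounded. The price is $O(R)\cdot\sqrt{2/R}=O(\sqrt R)$. ∎

It remains to show that the diagrams of a coherent state have few rows.

**Lemma 16 (Number of Rows).** Measure $\{\Pi_\lambda\}$ on a coherent state with mean boson number $\bar\nu$ in $\Lambda$. For every integer $L\ge1$,

$$\Pr[\operatorname{rows}(\lambda)\ge L]\le(e^2\bar\nu/L^2)^L.$$

*Proof.* Conditioned on $\nu$ bosons, the state is the $\nu$-th tensor power of a bipartite pure state. The measurement is weak Schur sampling of its marginal. Hence $\lambda$ is distributed as the Robinson–Schensted–Knuth shape of $\nu$ independent letters drawn from the spectrum of that marginal [11]. Its number of rows is the length of the longest strictly decreasing subsequence. A union bound gives probability at most $\mathbb E\binom\nu L/L!=\bar\nu^L/(L!)^2$, and $L!\ge(L/e)^L$. ∎

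### 4.3 Query Complexity Upper Bound

*Proof of the upper bounds in Theorem 2.* For $s\ge1$, choose

$$r=\lceil(C^2s)^{1/3}\rceil\ \text{ on }\mathcal B_2,\qquad r=\lceil\sqrt s\,\rceil\ \text{ on }\mathcal E_2.$$

In both cases $\sum_i\min\{p_i,r\}\le r^2$. This follows from (7) on $\mathcal B_2$ and from $\sum_ip_i\le s$ on $\mathcal E_2$. Apply Lemma 12 with $m=r$, and set $R=32r$. By symmetry,

$$|\delta|^2=|\delta_{A\times A}|^2+2|\delta_{\bar A\times A}|^2+|\delta_{\bar A\times\bar A}|^2 .$$

The first block contributes $O(\sqrt r)$ to the cost of $\sqrt s\,|\delta|^2G_{2s}$, by Lemma 10 and (4). For each other block, use (3) and write

$$K_\Lambda=\langle T|Ea_\Lambda^\dagger(\delta)|T'\rangle+\langle T|(\mathbb I-E)a_\Lambda^\dagger(\delta)|T'\rangle .$$

Here $E=D$ for $\bar A\times A$, and $E=D\Pi$ for $\bar A\times\bar A$. For every $A$, the first term costs $O(\sqrt r)$ by Lemma 14 or Proposition 15.

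To bound the second term, suppose that (5) holds. The count in a row or column with index $i\in\bar A$ is Poisson with mean at most $p_i\le8r$. By (6), some such count exceeds $R$ with probability at most $2re^{-8r}$. The block $\bar A\times\bar A$ has mean boson number at most $8r^2$. Lemma 16 with $L=16r$ shows that $\Pi$ fails with probability at most $e^{-r}$.

Including the event that (5) fails, we have $\mathbb E_A\|(\mathbb I-E)|T\rangle\|^2=O(re^{-r})$. Also $\|\hat N_\Lambda|T\rangle\|\le s+1$ and $r\ge s^{1/3}$. Cauchy–Schwarz therefore gives

$$\mathbb E_A\langle T|\hat N_\Lambda(\mathbb I-E)|T\rangle=O(s\sqrt r\,e^{-r/2})=O(1).$$

By Lemma 11 and (4), the second term contributes $O(1)$. Altogether,

$$\operatorname{cost}(|\delta|^2G_{2s})=O(\sqrt{r/s}).$$

This is $O(s^{-1/3})$ on $\mathcal B_2$ and $O(s^{-1/4})$ on $\mathcal E_2$. Proposition 7, with (1) covering small $s$, gives $O(N^{2/3}/t)$ and $O(N^{3/4}/t)$ respectively. Equation (2) supplies the other term in each minimum. ∎

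## 5 Lower Bounds

Copies of $|\psi_H\rangle$ allow the coefficients to be estimated. We bound the cost of estimation with an uncertainty principle for band-limited functions, in the style of [12].

Let $P_1,\dots,P_M$ be distinct Pauli strings, and write $H_c=\sum_jc_jP_j$. Let $\kappa\ge1$ satisfy

$$\mathbb E\Big\|\sum_j\pm x_jP_j\Big\|\le\kappa|x|\qquad\text{for all }x\in\mathbb R^M,$$

where the signs are independent and uniform.

**Lemma 17 (Cost of Estimation).** For each $\eta\in(0,1/3]$ there is $\gamma>0$ with the following property. Suppose a $q$-query algorithm with finitely many outcomes estimates $c$ within Euclidean distance $\zeta\le\gamma/\kappa$, with probability at least $3\eta$, whenever $\|H_c\|\le1$. Then

$$qt\ge\frac{\eta M}{e\kappa\zeta}.$$

If the guarantee holds whenever $|c|\le1$, it suffices to assume $\zeta\le\gamma$.

*Proof.* Defer all measurements, and let $\Psi(c)$ be the final pure state. The circuit defines it for every $c\in\mathbb R^M$. It extends to an entire function, and the Lie product formula gives $\|\Psi(c+\mathrm ib)\|\le e^{qt\|H_b\|}$.

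Draw $c$ from the probability density $h^2$, where

$$h(c)\propto\prod_j\Big(\frac{\sin(c_j/\sigma)}{c_j/\sigma}\Big)^2,\qquad\sigma=\frac{2e\zeta}{\eta\sqrt M}.$$

The coordinates are independent and symmetric, with variance $O(\sigma^2)$. Thus $\mathbb E|c|=O(\zeta/\eta)$ and $\mathbb E\|H_c\|\le\kappa\,\mathbb E|c|$. For small $\gamma$, Markov's inequality shows that the promise fails with probability at most $\eta$. The overall success probability is therefore at least $2\eta$.

For an outcome $o$ with projector $E_o$, put $f_o(c)=h(c)E_o\Psi(c)$. Then $\sum_o\|f_o\|_{L^2}^2=1$. By the Paley–Wiener–Schwartz theorem [13, Theorem 7.3.1], the Fourier transform of $f_o$ is supported in the convex body $\mathcal K$ with support function

$$b\mapsto qt\|H_b\|+\frac2\sigma\sum_j|b_j|.$$

Fourier inversion and Cauchy–Schwarz give

$$\|f_o(c)\|^2\le(2\pi)^{-M}\operatorname{vol}(\mathcal K)\,\|f_o\|_{L^2}^2 .$$

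The support function has average at most $qt\kappa+2\sqrt M/\sigma$ on the unit sphere. By Urysohn's inequality, $\operatorname{vol}(\mathcal K)$ is at most the volume of a ball of that radius. The unit ball has volume at most $(2\pi e/M)^{M/2}$. Integrate over the ball of radius $\zeta$ around each estimate, and sum over outcomes, to obtain

$$2\eta\le\Big[\frac{e\zeta}{M}\Big(qt\kappa+\frac{2\sqrt M}\sigma\Big)\Big]^M=\Big[\frac{e\zeta qt\kappa}{M}+\eta\Big]^M .$$

Since $2\eta<1$, the last bracket must be at least $2\eta$. ∎

*Proof of the lower bounds in Theorems 2–4.* Set $\eta=(1-\epsilon)/4$. The states $\psi_{H_c}$ lie in a known space of dimension $M+1$. From $N$ copies, the covariant pure-state measurement returns an estimate with expected infidelity $M/(N+M+1)$ [14]. With probability at least $1-\eta$, its trace distance from the truth is at most $x=\sqrt{M/(\eta N)}$.

Round this estimate to the nearest point of a finite $x$-net of $\{\psi_{H_c}:|c|\le1\}$. The result is within $3x$ of the truth. On this family,

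$$1-|\langle\psi_{H_c}|\psi_{H_{c'}}\rangle|^2\ge\frac{|c-c'|^2}{\alpha^2\alpha'^2}\ge\frac{|c-c'|^2}4 .$$

A solution to the production problem therefore estimates $c$ within $\zeta=6x$, with probability at least $1-\epsilon-\eta=3\eta$. Lemma 17 gives

$$qt=\Omega(\sqrt{MN}/\kappa). \tag{10}$$

For a suitable constant $C'$, this holds when $N\ge C'\kappa^2M$ under the operator norm promise, and when $N\ge C'M$ under the Euclidean promise.

Take all weight-$k$ products of Pauli $Z$ operators on $m\le n$ qubits, so that $M=\binom mk$. The operator norm is a maximum of $2^{m+1}$ Rademacher sums, so we may take $\kappa=\sqrt{2(m+1)}$. Equation (10) becomes $qt=\Omega(\sqrt{m^{k-1}N})$. For $\mathcal B_k$, choose $m$ of order $\min\{n,N^{1/(k+1)}\}$. For $\mathcal E_2$, choose $m$ of order $\min\{n,\sqrt N\}$. These choices complete Theorems 2 and 3.

For Theorem 4, take $M=\lfloor N/C'\rfloor$ mutually anticommuting Pauli strings. Then $\kappa=1$, and (10) gives $qt=\Omega(N)$. ∎

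## 6 Applications

### 6.1 Algorithms That Consume Pseudo-Choi States

Theorem 2 covers, after normalization, the Sherrington–Kirkpatrick, all-to-all Heisenberg and hard-core boson models considered in [1]. Any procedure that uses their pseudo-Choi states inherits the saving, and its failure probability increases by at most $\epsilon$.

For example, take $\|H\|\le1$ and $t=1/2$. The shadow estimator of [1] finds every coefficient of a 2-local Hamiltonian within $\zeta$ from $O(\zeta^{-2}\log n)$ copies. These copies now cost $O(\zeta^{-4/3}\log^{2/3}n)$ queries.

For 2-norm error $\zeta$ and locality $k$, the same estimator uses $\widetilde O(n^k/\zeta^2)$ copies. By (2), they cost $\widetilde O(n^{k-1/2}/\zeta)$ queries. The unchanged shadow measurements thus reach Heisenberg scaling, with fewer queries than the $\widetilde O(n^k/\zeta)$ mean estimation algorithm of [1].

Production can also be much cheaper than learning. An obvious way to make $N$ copies is to learn $c$ within $N^{-1/2}$ and synthesize the state. When $n\ge N$, Lemma 17, applied to 2-local terms on a small constant multiple of $N$ qubits, shows that this learning step takes $\Omega(N^2)$ queries. Theorem 2 produces the copies with $O(N^{2/3})$.

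### 6.2 Prior Work

Castaneda and Wiebe [1] and Zhao [2] prepare pseudo-Choi states one at a time. Zhao approaches Heisenberg scaling by passing to states of successively smaller residual Hamiltonians. That method changes the state being prepared, whereas our target is fixed.

The closest results concern many copies of a general state of dimension $d$. Hamoudi [4] proves a $\Theta(\sqrt{dN})$ bound for $N\le d$, given an oracle for individual amplitudes. His algorithm also separates heavy and light coordinates. Hao, Li, Liu and Zhan [5] obtain $N$ further copies with $O(\sqrt{dN})$ reflections about the state. Superreplication [6] gives nearly quadratic gains in fixed dimension.

For pseudo-Choi states, $d=\Theta(n^k)$. Combining [1] and [5] gives $\widetilde O(\min\{N,\sqrt{n^kN}\})$ queries at $t=1/2$. This is linear in $N$ for large systems. Our bounds improve both terms polynomially.

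Several of our ingredients are known. The product-state argument in Lemma 8 comes from work on quantum Bohnenblust–Hille inequalities [15, 16]. Lemma 10 uses random linear phase queries, as in gradient-based tomography [17]. The idea that $O(\sqrt\nu)$ quantum colours suffice to identify a permutation of $\nu$ objects comes from quantum colour coding [18, 19]. Proposition 15 turns this idea into an exact factorization of a truncated creation operator. Other lower bounds for learning local Hamiltonians appear in [20].

## 7 Conclusion and Outlook

For local Hamiltonians of bounded norm, the cost per pseudo-Choi state tends to zero as more copies are requested, uniformly in the number of qubits. For 2-local Hamiltonians we have determined the cost up to a constant factor.

The main open problem is the exponent for $k\ge3$. We conjecture that $k/(k+1)$ is correct. Our 2-local proof relies on a multiplicity-free decomposition, which is unavailable for higher-order tensors. It would also be useful to find gate-efficient implementations, and to determine how much of the saving survives without inverse evolution.

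## A Proofs and Technical Results

### A.1 Proof of Lemma 6

Write $U=e^{-\mathrm iHt}$. Choose a smooth $2\pi$-periodic function equal to $x$ on $[-1/2,1/2]$. Its Fourier series gives $tH=\sum_{j\in\mathbb Z}f_jU^j$ with $\sum_j|jf_j|<\infty$. By telescoping, $U^j-U'^j$ is a sum of $|j|$ terms of the form $\pm U^a(\mathbb I-U^\dagger U')U'^b$.

Start with a factorization of $1-\langle\tau_H|\tau_{H'}\rangle$, absorb these powers into its vectors, and take direct sums. We obtain vectors of squared norm $O(\beta/t)$ with

$$1-\langle\tau_H|\tau_{H'}\rangle=\langle u_H|(\mathbb I-U^\dagger U')|v_{H'}\rangle ,$$

where auxiliary identities are suppressed. Since $\mathcal H$ is finite, all spaces can be taken finite-dimensional.

The left side is Hermitian, so the identity also holds with $u$ and $v$ exchanged. Set

$$z_H=\frac{u_H+v_H}2\oplus U\,\frac{u_H-v_H}2,\qquad O_H=U\oplus U^\dagger .$$

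Averaging the two identities gives

$$1+\langle O_Hz_H|O_{H'}z_{H'}\rangle=\langle\tau_H|\tau_{H'}\rangle+\langle z_H|z_{H'}\rangle .$$

For a fixed unit vector $\tau_0$, there is therefore a single unitary that maps $\tau_0\oplus O_Hz_H$ to $\tau_H\oplus z_H$ for every $H$. Consider the vector

$$q^{-1/2}\Big(\sum_{j=1}^q|j\rangle\otimes\tau_0\ \oplus\ z_H\Big).$$

At step $j$, apply $O_H$ to the last summand, and then apply the fixed unitary to summand $j$ and the last summand. After $q$ steps, every $\tau_0$ has become $\tau_H$ and $z_H$ is restored. This uses $2q$ queries.

Run the same circuit with $z_H$ omitted from the input. Its output is within $2\|z_H\|/\sqrt q$ of $q^{-1/2}\sum_j|j\rangle\otimes\tau_H$. Taking $q=O(1+\beta/(t\eta^2))$ proves the lemma. ∎

### A.2 Proofs of Lemmas 8 and 9

For $x\in[-1,1]^{\mathcal I}$, consider the product state in which qubit $l$ has Bloch vector $(x_{l,X},x_{l,Y},x_{l,Z})/\sqrt3$. Its energy is

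$$f(x)=\sum_P3^{-|P|/2}c_Px^P,$$

where $|P|$ is the weight of $P$ and $x^P$ is the corresponding monomial. Hence $|f|\le\|H\|$ on the cube.

The homogeneous parts $f_j(x)$ are the coefficients of $z\mapsto f(zx)$, a polynomial of degree at most $k$ bounded by $\|H\|$ on $[-1,1]$. They are therefore $O(\|H\|)$. Viewing $T$ as a multilinear form, we get

$$T(x,\dots,x)=\sum_{j=0}^k\sqrt{\frac{3^jk!}{(k-j)!}}\;x_0^{k-j}f_j(x)=O(\|H\|).$$

Polarization gives $|T(x^1,\dots,x^k)|=O(\|H\|)$ for all $x^1,\dots,x^k$ in the cube.

For independent uniform sign vectors $x^2,\dots,x^k$, the multiple Khintchine inequality gives

$$w_i\le2^{(k-1)/2}\,\mathbb E\,|T_{i,\cdot,\dots,\cdot}(x^2,\dots,x^k)|.$$

Sum over $i$, and choose $x^1$ to match the signs. This proves Lemma 8(a). Part (b) follows from Grothendieck's inequality, because the real and imaginary parts of $\sum_a\omega_{i,a}\tilde\omega_{j,a}$ are inner products of real unit vectors.

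For Lemma 9, apply Hahn–Banach to the real and imaginary parts of $\ell_\omega$. This gives a matrix $\Gamma_\omega$ of trace norm at most $2b(\omega)$ with $\ell_\omega(H)=\operatorname{Tr}(\Gamma_\omega H)$. Choosing the one of least Frobenius norm makes the choice measurable. Its polar decomposition gives $\Gamma_\omega=YX^\dagger$ with $\|X\|_F^2=\|Y\|_F^2\le2b(\omega)$. Take $f_\omega$ and $g_\omega$ to be the vectorizations of $X$ and $Y$. ∎

### A.3 Proof of Lemma 13

Give $\mathbb S$ the uniform probability measure. For a homogeneous polynomial $f$ of degree $j$, radial integration gives

$$\|f\|^2=\gamma_j\|f\|^2_{L^2(\mathbb S)},\qquad\gamma_j=R'(R'+1)\cdots(R'+j-1).$$

Choose unit vectors $\theta_j\in\mathbb R^2$ with $\langle\theta_{j+1}|\theta_j\rangle=\sqrt{(R'+j)/(2R)}$ for $j<R$. Define $Vf=\sqrt{\gamma_j}\,f|_{\mathbb S}\otimes\theta_j$. Different degrees are orthogonal on the sphere, so $V$ is an isometry.

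If $g$ is homogeneous of degree $j+1\le R$, then

$$\langle Vg|\omega_a|Vf\rangle=\sqrt{\frac{\gamma_j}{\gamma_{j+1}}}\,\langle\theta_{j+1}|\theta_j\rangle\,\langle g|b_a^\dagger f\rangle=\frac{\langle g|b_a^\dagger f\rangle}{\sqrt{2R}}.$$

If $\deg g\ne j+1$, both matrix elements vanish by phase invariance. ∎

### A.4 Proof of Equation (8)

The map $J$ intertwines the left and right unitary actions on $y$ with the actions on $Z$ and $\tilde Z$. By Schur's lemma, the spaces $JF_\lambda$ are mutually orthogonal, and $J$ multiplies squared norms on $F_\lambda$ by a scalar $\rho_\lambda$.

For a matrix $X$ with $\|X\|<1$, let $f_X(y)=\exp(\sum_{ij}X_{ij}y_{ij})$. Schur–Weyl duality gives $\|\Pi_\lambda f_X\|^2=s_\lambda(X^\dagger X)/h_\lambda$, where $s_\lambda$ is the Schur polynomial and $h_\lambda$ is the product of the hook lengths. Gaussian integration, one colour at a time, followed by the Cauchy identity gives

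$$\sum_\lambda\rho_\lambda\frac{s_\lambda(X^\dagger X)}{h_\lambda}=\|Jf_X\|^2=\det(\mathbb I-X^\dagger X)^{-R}=\sum_\lambda s_\lambda(1^R)\,s_\lambda(X^\dagger X).$$

Schur polynomials with at most $|\bar A|$ rows are linearly independent, so $\rho_\lambda=h_\lambda s_\lambda(1^R)$. By the hook-content formula, this equals $(R)_\lambda$. ∎
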